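# A Short Proof of the Translation Map between ML Models

Claude

*Autonomous unpublished manuscript*

## Abstract

De Colnet and Marquis determined, for every pair among eleven languages of binary classifiers, whether a polynomial-time or polynomial-space translation leads from one to the other. Their proof imports several lower bounds from circuit complexity and knowledge compilation. We give a short proof of the whole map that imports none. The main simplification concerns random forests and boosted trees. In place of a lower bound for depth-2 threshold circuits, we use the fact that the sum of two uniform random integers has a triangular distribution. The resulting separation already holds for boosted decision stumps.

## 1 Introduction

An explanation algorithm is usually written for one ML model. It can serve a second model if classifiers of the second kind can be rewritten efficiently, and exactly, as classifiers of the first kind. With this use in eXplainable AI (XAI) in mind, de Colnet and Marquis [2023] compared eleven languages:

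- decision trees (DT), random forests (RF), boosted trees (BT) and boosted regression trees (BRT);
- binarized neural networks (BNN), Boolean multilayer perceptrons (BMP), and threshold circuits with arbitrary or small weights (TH and $\widehat{\mathrm{TH}}$);
- formulas in CNF and in DNF, and circuits in decomposable negation normal form (DNNF).

Write $\mathcal C\le_p\mathcal C'$ (resp. $\mathcal C\le_s\mathcal C'$) if $\mathcal C'$ can be translated into $\mathcal C$ in polynomial time (resp. with a polynomial increase in size). Their main result is the following map.

$$
\begin{gathered}
\mathrm{DT}\to\mathrm{CNF}\to\mathrm{RF}\to\mathrm{BT}\rightleftharpoons\mathrm{BRT}\to\mathrm{TH}\rightleftharpoons\widehat{\mathrm{TH}}\rightleftharpoons\mathrm{BMP}\rightleftharpoons\mathrm{BNN}\\
\mathrm{DT}\to\mathrm{DNF}\to\mathrm{RF}\qquad\qquad\mathrm{DNF}\to\mathrm{DNNF}\to\mathrm{TH}
\end{gathered}
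$$

*Figure 1: The arcs of the map. Repeated names denote the same vertex.*

**Theorem 1** [de Colnet and Marquis, 2023]. *For any two of the eleven languages, the following are equivalent: (i) Figure 1 has a directed path, possibly empty, from $\mathcal C'$ to $\mathcal C$; (ii) $\mathcal C\le_p\mathcal C'$; (iii) $\mathcal C\le_s\mathcal C'$.*

The original proof rests on three substantial theorems. RF is separated from BT by a lower bound for depth-2 threshold circuits, obtained through communication complexity [Goldmann *et al.*, 1992]. Parity is shown to be hard for BT by a theorem based on random restrictions [Goldmann, 1997]. DNNF is separated from CNF by means of expander graphs [Bova *et al.*, 2014]. Easier arguments are known for the last two steps [Basu *et al.*, 2008; de Colnet, 2020], and we give short, self-contained versions of them. We know of no earlier replacement for the first step that is as direct as Proposition 2 below.

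Section 3 treats tree ensembles as sums of terms and proves that proposition. Section 4 obtains all translations into network classifiers from schoolbook addition and one gadget. Section 5 deals with DNNF and concludes the proof. The sources of the ideas are detailed in Section 6. Citations only give credit: no proof below depends on one.

## 2 Preliminaries

A classifier represents a function $\{0,1\}^X\to\{0,1\}$, where $X$ is a nonempty finite set of variables given with it. A *term* is a conjunction of literals over distinct variables, viewed as a $0/1$-valued function. The empty term is the constant $1$. A *clause* is the negation of a term. A DNF formula is a disjunction of terms, and a CNF formula is a conjunction of clauses. The *size* of a representation counts its nodes, its edges and the bits of its numbers, which are written in binary.

### 2.1 Tree-Based Models

A decision tree tests a variable at each internal node, never twice on a path, and returns the label of the leaf reached. In DT the labels are $0$ and $1$. An ensemble is a list of trees $T_1,\dots,T_m$, with repetitions allowed. It accepts an assignment $a$ when $\sum_i w_iT_i(a)\ge0$, where:

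- in RF, the labels are $\pm1$ and every $w_i$ is $1$;
- in BT, the labels are $\pm1$ and the $w_i$ are rational;
- in BRT, the labels are rational and every $w_i$ is $1$.

### 2.2 Network Classifiers

In networks, a bit $x$ is encoded by the sign $1-2x$. A *threshold gate* computes $\mathrm{sgn}(w\cdot u-\theta)$ from its inputs $u$, where $\mathrm{sgn}(v)$ is $1$ for $v\ge0$ and $-1$ otherwise. TH consists of the circuits of such gates with integer weights. In $\widehat{\mathrm{TH}}$ the weights are polynomially bounded in the number of variables, and in its subclass $\widehat{\mathrm{TH}}_\pm$ they are $\pm1$.

BMP consists of the layered threshold circuits with rational parameters in which every gate reads all nodes of the previous layer. BNN is the subclass of BMP whose weights are all $\pm1$. Thus a gate of a BNN cannot ignore an input by giving it weight $0$.

### 2.3 Translations

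We have $\mathcal C\le_p\mathcal C'$ if a polynomial-time algorithm maps each member of $\mathcal C'$ to an equivalent member of $\mathcal C$. We have $\mathcal C\le_s\mathcal C'$ if each member of $\mathcal C'$ has an equivalent of polynomially bounded size in $\mathcal C$. Both relations are reflexive and transitive, and the first implies the second.

## 3 Translations among Tree-Based Models

A *term sum* of length $L$ is an expression $P=\sum_{i=1}^L c_it_i$, where the $c_i$ are integers and the $t_i$ are terms, not necessarily distinct. It represents the function that accepts $a$ when $P(a)\ge0$. It is a *unit* term sum if every $c_i$ is $\pm1$.

**Proposition 1.** *A classifier in* BT *or* BRT *with $L$ leaves can be turned in polynomial time into an equivalent term sum of length $L$. For a classifier in* RF*, one obtains a unit term sum of length $L$.*

*Proof.* A tree equals $\sum_\ell c_\ell t_\ell$, where $c_\ell$ is the label of leaf $\ell$ and $t_\ell$ describes the path to $\ell$. Add these expressions with the weights of the trees, and multiply by the product of the denominators, if any. □

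### 3.1 Separating BT from RF

Let $n\ge1$, $M=2^n$ and $k=2n+1$. Read $kn$ variables as the binary digits of $k$ numbers $z_1,\dots,z_k\in\{0,\dots,M-1\}$, and put $Z=z_1+\dots+z_k$. Under the uniform distribution on assignments, let $\theta$ be a most probable value of $Z$. Since $Z$ takes at most $kM$ values,

$$\Pr[Z=\theta]\ge\frac1{kM}.$$

Let $\mathit{sum}_n$ be the function that accepts exactly when $Z>\theta$.

**Proposition 2.** *Every random forest representing $\mathit{sum}_n$ has at least $2^n/(2n+1)$ leaves.*

*Proof.* For a real-valued function $f$ of the assignment, let

$$\Delta(f)=\mathbb E\big[f\cdot\mathbf 1_{Z=\theta+1}\big]-\mathbb E\big[f\cdot\mathbf 1_{Z=\theta}\big].$$

We claim that $|\Delta(t)|\le 1/M^2$ for every term $t$.

If $t$ has at least $2n$ literals, then both expectations lie between $0$ and $2^{-2n}=1/M^2$.

Otherwise, $t$ mentions no digit of two of the numbers, say $z_1$ and $z_2$. Fix the other numbers, so that $t$ becomes a constant, $0$ or $1$. Put $v=\theta-z_3-\dots-z_k$, and let $r(v)$ count the pairs with $z_1+z_2=v$. The two conditional expectations then differ by $t\cdot(r(v+1)-r(v))/M^2$. The successive values of $r$ are

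$$\dots,0,0,1,2,\dots,M-1,M,M-1,\dots,2,1,0,0,\dots$$

so $|r(v+1)-r(v)|\le1$. Averaging over the fixed numbers proves the claim.

Now let $P$ be the unit term sum of a forest with $L$ leaves representing $\mathit{sum}_n$. We have $P\ge0$ when $Z=\theta+1$, and $P\le-1$ when $Z=\theta$. By the linearity of $\Delta$,

$$\frac1{kM}\le\Pr[Z=\theta]\le\Delta(P)\le\frac L{M^2}.$$

Hence $L\ge M/k$. □

### 3.2 From Term Sums back to Trees

**Proposition 3.** *Term sums translate into* BT*, and unit term sums into* RF*, in polynomial time.*

*Proof.* For a term $t$, let $T_t$ be the tree that tests its literals in turn, returning $-1$ at the first false one and $1$ if there is none. Then $2t=T_t+1$, so

$$2\sum_i c_it_i=\sum_i c_iT_{t_i}+\sum_i c_i\cdot 1.$$

The right-hand side is a boosted tree, since $1$ is a tree with a single leaf. If every $c_i$ is $\pm1$, moving the signs into the leaves gives a random forest. □

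**Proposition 4.** *All arcs of Figure 1 among* DT, CNF, DNF, RF, BT *and* BRT *are polynomial-time translations. Moreover,* $\mathrm{RF}\not\le_s\mathrm{BT}$.

*Proof.* A decision tree is the disjunction of the terms of its $1$-leaves, and the conjunction of the negated terms of its $0$-leaves. The formulas $\bigvee_i t_i$ and $\bigwedge_i\neg t_i$ are represented by the unit term sums $\sum_i t_i-1$ and $-\sum_i t_i$, so they translate into RF. From RF to BT, use weights $1$. From BT to BRT, move the weights into the leaves. From BRT to BT, apply Propositions 1 and 3.

Finally, $\mathit{sum}_n$ is represented by the term sum $Z-\theta-1$. It has $kn+1$ terms, each with at most one literal and an $O(n)$-bit coefficient. Proposition 3 turns it into a boosted tree of size $O(n^3)$ whose trees have depth at most $1$. Proposition 2 gives the separation. □

## 4 Translations into Network Classifiers

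All translations in this section pass through *Boolean circuits*, whose gates are $\neg$ and binary $\wedge$. These gates also express disjunctions and constants.

### 4.1 Threshold Circuits and Boolean Circuits

**Proposition 5.** *Term sums and threshold circuits with rational parameters translate into Boolean circuits in polynomial time. Boolean circuits translate into $\widehat{\mathrm{TH}}_\pm$ in polynomial time.*

*Proof.* Terms are Boolean circuits already. After substituting $1-2x$ for signs and clearing denominators, it remains to test whether $w_0+\sum_{i=1}^N w_ix_i<0$, for given integers $w_i$ and input bits $x_i$.

Take the least $B\ge 1$ with $2^{B-1}>\sum_{i=0}^N|w_i|$. Modulo $2^B$, each $w_ix_i$ is a $B$-bit word whose bits are each $0$ or $x_i$. Add these words to that of $w_0$ modulo $2^B$, column by column with carries. This takes $O(NB)$ gates, and the top bit of the result is $1$ exactly when the sum is negative.

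For the second statement, the Boolean gates are expressed in the sign encoding by

$$\neg u=\mathrm{sgn}(-u),\qquad u\wedge v=\mathrm{sgn}(u+v).\tag{1}$$

A gate $u\wedge u$ is read as $\mathrm{sgn}(u)$. □

### 4.2 Boolean Circuits and BNN

The only obstacle to using (1) in a BNN is the absence of weight $0$. One gadget removes it for all layers, including the first.

**Proposition 6.** *Given $w_1,\dots,w_q\in\{-1,0,1\}^N$, one can build in polynomial time two consecutive BNN layers that map $u\in\{-1,1\}^N$ to $(\mathrm{sgn}(w_1\cdot u),\dots,\mathrm{sgn}(w_q\cdot u))$.*

*Proof.* For every $s\in\{-1,1\}^N$,

$$s\cdot u=\sum_{i=1}^N\mathrm{sgn}(s\cdot u+N-2i).\tag{2}$$

Indeed, if $s$ and $u$ agree in $p$ positions, then $s\cdot u=2p-N$, and the $i$-th summand is $1$ exactly when $i\le p$.

Let $s_j^+$ and $s_j^-$ be obtained from $w_j$ by changing all its zeros to $1$ and to $-1$, respectively. Let $H_j$ be the list of the $2N$ gates in (2) for these two vectors. Their weights are all $\pm1$, and their outputs add up to $(s_j^++s_j^-)\cdot u=2w_j\cdot u$.

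The first layer consists of two copies of every $H_j$. Gate $j$ of the second layer has threshold $0$. It gives weight $1$ to both copies of $H_j$, and weights $1$ and $-1$ to the two copies of each other list. It therefore computes $\mathrm{sgn}(4w_j\cdot u)$. □

**Proposition 7.** *Boolean circuits translate into* BNN *in polynomial time.*

*Proof.* List the gates $g_1,\dots,g_d$ in topological order, ending with the output (insert a double negation if the output is a variable). Let layer $i$ map $(x,g_1,\dots,g_{i-1})$ to $(x,g_1,\dots,g_i)$, where $x$ is the input vector. It copies values by $u=\mathrm{sgn}(u)$ and computes $g_i$ by (1). In the last layer, keep only $g_d$. Now apply Proposition 6 to each layer. □

## 5 Translations involving Compilation Languages

A circuit in DNNF has literals and constants at its leaves, and gates $\wedge$ and $\vee$. Let $\mathrm{var}(g)$ be the set of variables at or below a node $g$. The children of each $\wedge$-gate are required to have disjoint sets of variables. In particular, every DNF formula is in DNNF. We take all gates to be binary, which costs a constant factor in size.

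### 5.1 From DNNF to BT

The function $\mathit{parity}_n$ accepts the assignments to $x_1,\dots,x_n$ with an odd number of ones. It is computed by the linear-size DNNF circuit $O_n$ given by $O_0=0$, $E_0=1$ and

$$O_i=(x_i\wedge E_{i-1})\vee(\overline x_i\wedge O_{i-1}),\qquad E_i=(x_i\wedge O_{i-1})\vee(\overline x_i\wedge E_{i-1}).$$

The next bound is due to Basu *et al.* [2008].

**Proposition 8.** *Every classifier in* BT *representing $\mathit{parity}_n$ has at least $(3/2)^n-1$ leaves. Hence* $\mathrm{BT}\not\le_s\mathrm{DNNF}$.

*Proof.* Let $P$ be the term sum of such a classifier with $L$ leaves. Then $2P+1$ is a term sum of length $L+1$, positive on odd assignments and negative on even ones. For each of the $3^n$ subcubes $Q=Q_1\times\dots\times Q_n$ with $\emptyset\ne Q_i\subseteq\{0,1\}$, let

$$\sigma_Q(f)=\sum_{a\in Q}(-1)^{a_1+\dots+a_n}f(a).$$

Every summand of $\sigma_Q(2P+1)$ is negative. So for each $Q$, one of the $L+1$ terms $t$ has $\sigma_Q(t)\ne0$.

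For a fixed term $t$, the sum $\sigma_Q(t)$ is a product of $n$ one-variable sums. The $i$-th factor vanishes for one of the three choices of $Q_i$: take $\{0,1\}$ if $t$ does not mention $x_i$, and the value falsifying its literal if it does. Thus $\sigma_Q(t)\neq0$ for at most $2^n$ subcubes, and $(L+1)2^n\ge3^n$. □

### 5.2 From CNF to DNNF

The function $\mathit{perm}_n$ accepts the $n\times n$ permutation matrices. It has a CNF formula of size $O(n^3)$: take the disjunction of each row and of each column, and $\overline x\vee\overline y$ for any two distinct entries sharing a row or a column. This function is known to be hard for DNNF [de Colnet, 2020]. We argue directly on the circuit.

**Proposition 9.** *For $n=3m\ge3$, every DNNF circuit representing $\mathit{perm}_n$ has at least $\binom{3m}{m}\ge3^m$ gates. Hence* $\mathrm{DNNF}\not\le_s\mathrm{CNF}$ *and* $\mathrm{CNF}\not\le_s\mathrm{DNF}$.

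*Proof.* Call a node $g$ *active* for $a$ if all nodes on some path from $g$ to the output, endpoints included, are true on $a$. We use the following exchange property.

> (∗) If $g$ is active for $a$ and $g(b)=1$, then the matrix that agrees with $b$ on $\mathrm{var}(g)$ and with $a$ elsewhere is a permutation matrix.

Indeed, $g$ is true on this matrix, and truth propagates up the path. This is clear at an $\vee$-gate. At an $\wedge$-gate, the other child has no variable in $\mathrm{var}(g)$, so it remains true.

Given a permutation matrix $a$, let $k_a(g)$ count its ones in $\mathrm{var}(g)$. This number is $n$ at the output, since $\mathit{perm}_n$ depends on every variable. Descending from the output, choose an active node $g$ with $k_a(g)>m$ whose active children $h$ all have $k_a(h)\le m$.

This node is not a leaf, since $m\ge1$. Nor is it an $\vee$-gate. Otherwise $g$ has an active child $h$, and $a$ has a one in $\mathrm{var}(g)\setminus\mathrm{var}(h)$. Erasing this one keeps $h$ and $g$ true, so (∗) gives a permutation matrix with $n-1$ ones. Thus $g$ is an $\wedge$-gate, both its children are active, and $m<k_a(g)\le2m$. We *charge* $a$ to $g$.

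Now fix a gate $g$ and one matrix $a$ charged to it. Put $k=k_a(g)$, and let $R$ and $S$ be the sets of rows and columns of the $k$ ones of $a$ in $\mathrm{var}(g)$. Let $b$ be any matrix charged to $g$. By (∗), its ones inside $\mathrm{var}(g)$ complete the ones of $a$ outside $\mathrm{var}(g)$ to a permutation matrix. So $b$, as a permutation, maps $R$ onto $S$. At most

$$k!\,(n-k)!\le n!\Big/\binom{3m}{m}$$

matrices are therefore charged to $g$. As $n!$ matrices are charged in all, the bound follows, and with it $\mathrm{DNNF}\not\le_s\mathrm{CNF}$.

Finally, $\neg\mathit{perm}_n$ has a DNF formula of size $O(n^3)$. Negating any CNF formula for it gives a DNF formula for $\mathit{perm}_n$, which is in DNNF and so has size $2^{\Omega(n)}$. □

### 5.3 Completing the Map

*Proof of Theorem 1.* Call TH, $\widehat{\mathrm{TH}}$, BMP and BNN the *network languages*. Each contains $\widehat{\mathrm{TH}}_\pm$ or BNN, so Boolean circuits translate into each of them by Propositions 5 and 7. Conversely, BRT and the network languages translate into Boolean circuits by Propositions 1 and 5, and DNNF does so by De Morgan's laws. Together with Proposition 4 and $\mathrm{DNF}\subseteq\mathrm{DNNF}$, this covers every arc of Figure 1. Thus (i) implies (ii), which implies (iii).

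For the converse, Propositions 4, 8 and 9 give

$$\text{(a) }\mathrm{DNNF}\not\le_s\mathrm{CNF},\quad\text{(b) }\mathrm{CNF}\not\le_s\mathrm{DNF},\quad\text{(c) }\mathrm{RF}\not\le_s\mathrm{BT},\quad\text{(d) }\mathrm{BT}\not\le_s\mathrm{DNNF}.$$

Suppose that $\mathcal A\not\le_s\mathcal A'$, and that there are paths from $\mathcal A'$ to $\mathcal C'$ and from $\mathcal C$ to $\mathcal A$. Then $\mathcal C\not\le_s\mathcal C'$ by transitivity. This settles every pair for which (i) fails:

| Target $\mathcal C$ | Sources $\mathcal C'$ with no path to $\mathcal C$ |
|---|---|
| DT | CNF by (a); all remaining languages other than DT by (b) |
| CNF | DNF, DNNF, RF, BT, BRT and the network languages by (b) |
| DNF | CNF, RF, BT, BRT and the network languages by (a); DNNF by (d) |
| DNNF | CNF, RF, BT, BRT and the network languages by (a) |
| RF | BT, BRT and the network languages by (c); DNNF by (d) |
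| BT, BRT | DNNF and the network languages by (d) |
| network languages | none |

Hence (iii) implies (i). □

## 6 Other Related Work

**Tree ensembles.** The expansion into terms, and the shift by a constant tree used in Proposition 3, both appear in [de Colnet and Marquis, 2023]. The translations of CNF and DNF into RF are from [Audemard *et al.*, 2022].

Proposition 2 follows the discriminator method of Hajnal *et al.* [1993], in which a vote is tested against a signed distribution. Sums of binary numbers are classical hard functions for small weights [Goldmann *et al.*, 1992]. Chen *et al.* [2015] use distributions on two consecutive values of such a sum against monotone circuits. Exponential lower bounds on the weights of low-degree perceptrons are also known [Beigel, 1994]. Our contribution is the argument that, with $2n+1$ uniform summands, every term is either rarely true or leaves two summands free.

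**Networks.** Proposition 5 is folklore. Much more refined constructions reduce the weights while nearly preserving depth [Goldmann and Karpinski, 1998], but the map does not need them. Identity (2) is the usual unary counting by threshold gates. Cancelling two copies of a gate is the idea of Proposition 11 in [de Colnet and Marquis, 2023]. Those authors treat the first layer separately. That construction and their weight reduction are deferred to a full version which we have not consulted, so we claim no priority for Section 4.

**Parity and permutations.** Basu *et al.* [2008, Theorem 6.5 of the arXiv version] prove their bound by induction. Our proof of Proposition 8 recasts it as a single count. The count $k!(n-k)!$ in Proposition 9 is that of [de Colnet, 2020, Lemma 4], which traces it to [Wegener, 2000; Mengel and Wallon, 2019]. There it is combined with the rectangle-cover theorem of Bova *et al.* [2016], which also rests on the exchange property (∗). We avoid that theorem by balancing the ones of each matrix, as is customary for monotone arithmetic circuits (see [Jerrum and Snir, 1982] for the permanent).

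## 7 Conclusion & Perspectives

The complete map for $\le_p$ and $\le_s$ follows from three elementary counting arguments and a few explicit translations. Every missing translation is witnessed by functions of size polynomial in $n$ in the source language and $2^{\Omega(n)}$ in the target language. We have not optimized the running times or the circuit depths, on which the map does not depend. In practice, the direct translations of de Colnet and Marquis can be preferable.

The separation of RF from BT also becomes stronger. The original example uses boosted trees of depth $2$, whereas $\mathit{sum}_n$ needs only stumps. The original method cannot handle such an example, since every linear threshold function has polynomial-size depth-2 threshold circuits with small weights [Goldmann *et al.*, 1992]. De Colnet and Marquis proposed comparing RF and BT under a common bound on the depth of the trees. By Proposition 2, BT is strictly more succinct than RF for every such bound $d\ge1$.

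## References

[Audemard *et al.*, 2022] G. Audemard, S. Bellart, L. Bounia, F. Koriche, J.-M. Lagniez, and P. Marquis. Trading Complexity for Sparsity in Random Forest Explanations. In *Proc. of AAAI'22*, pages 5461–5469, 2022.

[Basu *et al.*, 2008] S. Basu, N. Bhatnagar, P. Gopalan, and R. J. Lipton. Polynomials that Sign Represent Parity and Descartes' Rule of Signs. *Comput. Complex.*, 17, 2008. arXiv:math/0702773.

[Beigel, 1994] R. Beigel. Perceptrons, PP, and the Polynomial Hierarchy. *Comput. Complex.*, 4:339–349, 1994.

[Bova *et al.*, 2014] S. Bova, F. Capelli, S. Mengel, and F. Slivovsky. A Strongly Exponential Separation of DNNFs from CNF Formulas. arXiv:1411.1995, 2014.

[Bova *et al.*, 2016] S. Bova, F. Capelli, S. Mengel, and F. Slivovsky. Knowledge Compilation Meets Communication Complexity. In *Proc. of IJCAI'16*, pages 1008–1014, 2016.

[Chen *et al.*, 2015] X. Chen, I. C. Oliveira, and R. A. Servedio. Addition is Exponentially Harder than Counting for Shallow Monotone Circuits. arXiv:1508.03061, 2015.

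[de Colnet, 2020] A. de Colnet. A Lower Bound on DNNF Encodings of Pseudo-Boolean Constraints. In *Proc. of SAT'20*, 2020. arXiv:2101.01953.

[de Colnet and Marquis, 2023] A. de Colnet and P. Marquis. On Translations between ML Models for XAI Purposes. In *Proc. of IJCAI'23*, pages 3158–3166, 2023.

[Goldmann, 1997] M. Goldmann. On the Power of a Threshold Gate at the Top. *Inf. Process. Lett.*, 63(6):287–293, 1997.

[Goldmann and Karpinski, 1998] M. Goldmann and M. Karpinski. Simulating Threshold Circuits by Majority Circuits. *SIAM J. Comput.*, 27(1):230–246, 1998.

[Goldmann *et al.*, 1992] M. Goldmann, J. Håstad, and A. A. Razborov. Majority Gates vs. General Weighted Threshold Gates. *Comput. Complex.*, 2:277–300, 1992.

[Hajnal *et al.*, 1993] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold Circuits of Bounded Depth. *J. Comput. Syst. Sci.*, 46(2):129–154, 1993.

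[Jerrum and Snir, 1982] M. Jerrum and M. Snir. Some Exact Complexity Results for Straight-Line Computations over Semirings. *J. ACM*, 29(3):874–897, 1982.

[Mengel and Wallon, 2019] S. Mengel and R. Wallon. Revisiting Graph Width Measures for CNF-Encodings. In *Proc. of SAT'19*, 2019.

[Wegener, 2000] I. Wegener. *Branching Programs and Binary Decision Diagrams*. SIAM, 2000.
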